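# The Power of an Invisible State: Perfect Privacy for the Analyst

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dwork, Naor, and Vadhan proved that a stateless differentially private mechanism can accurately answer only $\tilde O(n^2)$ arbitrary counting queries on $n$ rows, and took this as evidence that *perfect* privacy for the analyst is hard to achieve. We determine for which query families that conclusion holds, and show that perfect analyst privacy can allow exponentially more queries than statelessness.**

**Fix a query family, a constant $\varepsilon$, and a constant error below $1/2$. If the family has infinite Littlestone dimension, perfect analyst privacy allows only $O(n)$ queries under pure differential privacy, and $O(n^2)$ when $\delta=o(1/n)$. If the dimension is finite, an inefficient pure differentially private mechanism answers $2^{\Omega(n)}$ adaptive queries with perfect privacy against every coalition of analysts. This includes lines in projective planes, where stateless pure mechanisms answer only $O(n)$ queries.**

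**For approximate differential privacy we construct, for every $n$ and $t$, a family on which $t$ nonadaptive queries can be answered with perfect analyst privacy and expected error $\tilde O(\sqrt{\log(1/\delta)/n})$. Stateless mechanisms with $\delta=o(1/n)$ answer only $O(n^2)$ queries from this family, even with quantum entanglement.**

***Keywords*—differential privacy; analyst privacy; Littlestone dimension; no-signaling**

## I. Introduction

Differential privacy [2] permits accurate answers to exponentially many counting queries, provided the answers are coordinated [3], [4]. Dwork, Naor, and Vadhan [1] observed that coordination can reveal one analyst's questions to another. They also proved that it cannot be avoided. A *stateless* mechanism, which computes each answer from the database, the current query, and shared coins, is limited to $\tilde O(n^2)$ arbitrary counting queries over a large universe. Their own mechanism therefore hides the analysts' queries only approximately.

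The ideal guarantee, which they call *perfect* analyst privacy, is that the joint distribution of any set of answers is unaffected by the remaining queries. They note that statelessness is a somewhat stronger requirement [1, footnote 3]. A perfectly private mechanism may keep state, as long as no coalition of analysts can detect any influence of the others.

This leaves two questions about the reach of their lower bound. For which query families does it hold against perfect analyst privacy? And can a state that nobody can detect be of any use?

### A. Our Results

In this summary $\varepsilon$ is constant, and "accurate" means error at most a constant below $1/2$. The bound $t$ on the number of queries is known to the mechanism. A mechanism for an infinite family means one for each of its finite restrictions, all with the same parameters.

*A Dichotomy for Perfect Analyst Privacy:* The answer to the first question is determined by the Littlestone dimension.

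- If the dimension is infinite, an accurate mechanism with perfect analyst privacy answers only $O(n^2)$ queries when $\delta=o(1/n)$, and only $O(n)$ when $\delta=0$ (Theorem II.4). Independent noise matches both bounds, the first up to a factor $\log(1/\delta)$.
- If the dimension is finite, $2^{\Omega(n)}$ adaptive queries can be answered accurately with perfect analyst privacy and $\delta=0$ (Theorem III.3). The mechanism is online, needs no analyst IDs, and tolerates arbitrary collusion. It is not computationally efficient.

For families of finite dimension this achieves, with zero leakage, the many-to-many privacy that [1, Section IV] poses as an ultimate goal.

*Invisible State Helps:* We answer the second question with two exponential separations.

| Query family | Data privacy | Stateless | Perfect analyst privacy |
|---|---|---|---|
| Lines in projective planes | $\delta=0$ | $O(n)$ queries (Theorem II.5) | $2^{\Omega(n)}$ queries (Theorem III.3) |
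| Neighborhood queries in a graph chosen for $n$ and $t$ | $0<\delta=o(1/n)$ | $O(n^2)$ queries (Theorem II.7) | $t$ queries (Theorem III.7) |

In the second row $t$ is arbitrary, a database row has $O(\log n\log t)$ bits, and the expected error is $O(\log n\sqrt{\log(1/\delta)/n})$. Accuracy there is for nonadaptive queries, as in the lower bound of [1]. Both privacy guarantees hold for adaptive queries.

Our mechanisms sample from distributions that are consistent on every $t$ queries, but need not come from any distribution on answers to all queries. The main tool is a signed substitute for counting measure (Lemma III.4). To an observer who reads few coordinates, it makes a class of bounded Littlestone dimension look like a class of polynomial size. It is also nearly monotone in the class, so it can be used in the exponential mechanism.

*Additional Related Work:* Hsu, Roth, and Ullman [5] approximately hide one query, or one analyst, from all the others. The closest work on lower bounds is by Cohen et al. [6]. They also distinguish statelessness from distributional independence of other queries, and prove that approximate many-to-one analyst privacy forces error $\Omega(n^{-1/4})$ on the family of all counting queries. We know of no earlier separation between perfect analyst privacy and statelessness.

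Finite Littlestone dimension characterizes learning and sanitization under *approximate* differential privacy [7]–[9]. Our Ramsey argument follows Alon et al. [7]. The decomposition behind Lemma III.4 adapts the irreducibility technique of Ghazi et al. [9], refined by Lyu [10]. Moran and Yan [11] give another variant of the exponential mechanism for Littlestone classes, with $\delta>0$. Feldman and Xiao [12] used lines to separate pure from approximate private learning.

Perfect analyst privacy is the *no-signaling* condition of physics [13], whose connection with signed measures is known [14]. Our graph construction draws on the locally consistent distributions of Charikar, Makarychev, and Makarychev [15], on Haagerup's kernels on trees [16], and on Gaussian process noise [17].

## II. The Limits of Perfect Privacy and of Statelessness

All three attacks in this section ask queries of two kinds, chosen by random signs, and measure the correlation between the signs and the answers. They are nonadaptive, and they apply even if the mechanism receives all its queries at once.

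### A. Model for the Lower Bounds

A query family $\mathcal Q$ is a set of predicates $q:\mathcal U\to\{0,1\}$. A database is a tuple $x\in\mathcal U^n$, and $q(x)=\frac1n\sum_iq(x_i)$. Databases are *adjacent* if they differ in at most one row. (In [1], databases are sets and a row is added or removed.) A mechanism gives answers $y_1,\dots,y_t$ to queries $q_1,\dots,q_t$. It is $(\varepsilon,\delta)$-*differentially private* if $\Pr_x[E]\le e^\varepsilon\Pr_{x'}[E]+\delta$ for all adjacent $x,x'$, all query sequences, and all events $E$ about the answers.

**Definition II.1.** A mechanism is *stateless* if $y_j=M^{(j)}(x,q_j;r)$ for some functions $M^{(j)}$ and shared coins $r$. It has *perfect analyst privacy* if, for every $x$ and $J\subseteq[t]$, the distribution of $(y_j)_{j\in J}$ depends on the query sequence only through $(q_j)_{j\in J}$.

**Definition II.2.** A mechanism has *expected error* $\alpha$ if $\mathrm E|y_j-q_j(x)|\le\alpha$ for every database, every fixed query sequence, and every $j$. It has *advantage* $\gamma\in(0,1]$ if it has expected error $(1-\gamma)/2$.

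The lower bounds assume only a positive advantage. In their proofs we clip all answers to $[0,1]$.

**Definition II.3.** The *Littlestone dimension* of $\mathcal C\subseteq\{0,1\}^X$ is defined as follows. The empty class has dimension $-1$, and every other class has dimension at least $0$. For $\ell\ge0$, $\dim\mathcal C\ge\ell+1$ iff some coordinate splits $\mathcal C$ into two parts of dimension at least $\ell$. We write $d(\mathcal Q)$ for the dimension of the class of functions $q\mapsto q(w)$, $w\in\mathcal U$.

The dimension equals the optimal mistake bound in online learning [18]. The quantity $d(\mathcal Q)$ is usually called the dual dimension of $\mathcal Q$. It is finite exactly when $\dim\mathcal Q$ is finite (see [9]), and then the VC dimension of $\mathcal Q$ is finite too.

In each attack, $\sigma_1,\dots,\sigma_t$ are independent uniform signs and
$$Z=\frac1t\sum_j\sigma_jy_j.$$
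Since $|Z|\le1$, running the same attack on adjacent databases gives
$$\mathrm E_x Z\le e^\varepsilon\,\mathrm E_{x'}|Z|+\delta.\tag{1}$$
When $\delta=0$, the probabilities of an event under any two databases differ by a factor of at most $e^{\varepsilon n}$.

### B. Families of Infinite Dimension

**Theorem II.4.** *Let $d(\mathcal Q)=\infty$. Suppose that every restriction of $\mathcal Q$ to finitely many rows and queries has an $(\varepsilon,\delta)$-differentially private mechanism for $t$ queries on $n$ rows, with perfect analyst privacy and advantage $\gamma$. Then*
$$\gamma\le2n\left(e^\varepsilon/\sqrt t+\delta\right).$$
*If $\delta=0$, then also $t\le32\gamma^{-2}(\varepsilon n+\ln(4/\gamma))$.*

*Proof:* By a theorem of Shelah (see [7]), for every $N$ there are rows $w_1,\dots,w_N$ and queries $q_1,\dots,q_N$ with $q_b(w_a)=1$ iff $a\le b$. Identify both with their indices. Our databases are $n$-subsets of $[N]$, listed in increasing order. Round each answer independently to a bit with the same mean. This preserves both kinds of privacy.

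Let $S$ be a set of at most $t$ query indices, disjoint from $x$. Submit a $t$-set containing $S$ in uniformly random order, and let $\psi(x,S)$ be the probability that every query in $S$ receives the answer $1$. By perfect analyst privacy, this does not depend on the choice of the $t$-set.

Fix $\zeta>0$. For each $k\le t$, color every $(n+k)$-subset of $[N]$ by the list of values $\lfloor\psi(x,S)/\zeta\rfloor$ over its splittings into $x$ and $S$. For large $N$, Ramsey's theorem gives a set $I$ of size $2n+2t$ that is homogeneous for all these colorings. Inside $I$, two pairs $(x,S)$ with the same order pattern have values of $\psi$ within $\zeta$.

The attack uses a left block $l_1<\dots<l_t$ and a right block $r_1<\dots<r_t$ of $I$, with $l_t<r_1$. Query $j$ is $r_j$ if $\sigma_j=1$ and $l_j$ otherwise. We submit the queries in uniformly random order, and write $y_j$ for the answer to query $j$.

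Suppose $x'\subset I$ avoids the interval $[l_1,r_t]$. For every $J$, the probability that $y_j=1$ for all $j\in J$ then varies by at most $\zeta$ with $\sigma$. By inclusion–exclusion, $(\sigma,y)$ is within statistical distance $4^t\zeta$ of a pair in which $y$ is independent of $\sigma$. A second-moment bound and Hoeffding's inequality give
$$\mathrm E_{x'}|Z|\le t^{-1/2}+4^t\zeta,\qquad \Pr_{x'}[Z\ge\gamma/4]\le e^{-\gamma^2t/32}+4^t\zeta.\tag{2}$$

For $0\le i\le n$, let $p_i=\psi(x,\{b\})$ for some pair inside $I$ with exactly $i$ rows below $b$. Accuracy gives $p_n-p_0\ge\gamma$, so $p_i-p_{i-1}\ge\gamma/n$ for some $i$. Lay out inside $I$, in increasing order, the first $i-1$ rows of $x$, a spare point, the left block, row $i$, the right block, and the remaining rows. Then $\mathrm E_xZ\ge\gamma/(2n)-\zeta$. Moving row $i$ to the spare point gives an adjacent $x'$ satisfying (2). Apply (1) and let $\zeta\to0$.

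For $\delta=0$, lay out $x'$, the left block, $x$, and the right block, in that order. Now $\mathrm E_xZ\ge\gamma/2$, so $\Pr_x[Z\ge\gamma/4]\ge\gamma/4$. Comparing with (2) and letting $\zeta\to0$ gives $\gamma/4\le e^{\varepsilon n-\gamma^2t/32}$. ∎

### C. Two Families That Require State

For a prime $p$, let $\mathcal L_p$ be the family of lines of the projective plane over $\mathbb F_p$, viewed as predicates on points. Two distinct lines determine a point, and two distinct points determine a line. Hence $d(\mathcal L_p)$ and the VC dimension are at most $2$. The same holds for the disjoint union of all these planes.

**Theorem II.5.** *Let $p\ge1024e^{\varepsilon n}/\gamma^3$. A stateless $(\varepsilon,0)$-differentially private mechanism for $t$ queries from $\mathcal L_p$ with advantage $\gamma$ has $t\le512\gamma^{-2}(\varepsilon n+\ln(16/\gamma))$.*

*Proof:* Choose a uniform point $w$. Independently for each $j$, let $q_j$ be a uniform line through $w$ if $\sigma_j=1$, and a uniform line otherwise. On $x=(w,\dots,w)$ we have $\mathrm EZ\ge(\gamma-1/p)/2\ge\gamma/4$. So $Z\ge\gamma/8$ with probability at least $\gamma/8$.

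Run the same attack on a fixed database $x'$, and fix the coins $r$. Put $f(q)=\frac1t\sum_jM^{(j)}(x',q;r)$, and let $\bar f(w)$ be its average over the lines through $w$. Given $w$, the terms of $Z$ are independent, and $Z$ has mean $(\bar f(w)-\mathrm Ef)/2$.

The incidence matrix $B$ satisfies $BB^\top=pI+\mathbf 1\mathbf 1^\top$. Therefore $\mathrm E_w(\bar f(w)-\mathrm Ef)^2\le p/(p+1)^2\le1/p$. Apply Chebyshev's inequality to the conditional mean and Hoeffding's inequality to the deviation from it, both at threshold $\gamma/16$. Privacy then gives
$$\frac\gamma8\le e^{\varepsilon n}\left(\frac{64}{\gamma^2p}+e^{-\gamma^2t/512}\right)\le\frac\gamma{16}+e^{\varepsilon n-\gamma^2t/512}.\qquad∎$$

Our second family is built from an expander.

**Definition II.6.** For $n\ge2$ and $g\ge5$, an $(n,g)$-*graph* is a connected $D$-regular graph $G=(V,E)$ with $D\ge n^4$ and girth at least $g$, whose adjacency eigenvalues other than $D$ have absolute value at most $2\sqrt D$. The family $\mathcal Q_G$ has universe $[n]\times V$ and one query for each $(v_1,\dots,v_n)\in V^n$. This query accepts the row $(i,w)$ iff $w$ is a neighbor of $v_i$.

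Such graphs exist with $n^{O(g)}$ vertices. Let $p$ be the least prime congruent to $1$ modulo $4n^4$, and $p'$ the least prime congruent to $1$ modulo $4p^g$. Linnik's theorem gives $p'=n^{O(g)}$, and $p$ is a square modulo $p'$ by quadratic reciprocity. For such primes, Lubotzky, Phillips, and Sarnak [19] construct a connected $(p+1)$-regular graph with fewer than $p'^3$ vertices, girth at least $2\log_pp'$, and all nontrivial eigenvalues at most $2\sqrt p$ in absolute value.

The next bound also covers *entangled servers*. These share a quantum state depending on $x$. Server $j$ obtains $y_j$ by measuring its own part, choosing the measurement from $x$ and $q_j$.

**Theorem II.7.** *Let $G$ be an $(n,g)$-graph. Suppose a stateless mechanism, or a set of entangled servers, answers $t$ queries from $\mathcal Q_G$ on $n$ rows with $(\varepsilon,\delta)$-differential privacy and advantage $\gamma$. Then*
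$$\gamma\le2n\left(e^\varepsilon/\sqrt t+\delta\right)+3e^\varepsilon/n.$$

*Proof:* We begin with a hybrid argument, as in [1]. Choose independent uniform vertices $w_1,\dots,w_n$ and let $x=((i,w_i))_{i\le n}$. Under the query distribution $\mathcal D_i$, the coordinates are independent, with $v_k$ a uniform neighbor of $w_k$ for $k\le i$ and a uniform vertex for $k>i$. Let $a_i$ be the expected answer to a query from $\mathcal D_i$, averaged also over the $w_k$ and the $t$ positions.

The true answer is $1$ under $\mathcal D_n$. Under $\mathcal D_0$ its mean is $D/|V|\le n^{-4}$, since girth at least $5$ implies $|V|>D^2$. So we may fix $i$ with $a_i-a_{i-1}\ge(\gamma-n^{-4})/n$. Independently for each $j$, draw $q_j$ from $\mathcal D_i$ if $\sigma_j=1$ and from $\mathcal D_{i-1}$ otherwise. Then $\mathrm E_xZ\ge(\gamma-n^{-4})/(2n)$.

Form $x'$ by replacing row $i$ with a fixed row, and condition on $(w_k)_{k\ne i}$. On $x'$ there are vectors $u_j(q)$ of norm at most $1$ such that, for fixed queries,
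$$\mathrm E[y_jy_k]=\langle u_j(q_j),u_k(q_k)\rangle\qquad(j\ne k).$$
For a stateless mechanism, take $M^{(j)}(x',q;\cdot)$ as a square-integrable function of the coins. For entangled servers, apply server $j$'s expected-answer operator to a purification of the shared state.

Put $f(v)=\frac1t\sum_j\mathrm E[u_j(q)\mid v_i=v]$. The other coordinates of $q$ have the same distribution under $\mathcal D_i$ and $\mathcal D_{i-1}$, and $f$ does not depend on $w_i$. Let $\bar f(w)$ be the average of $f$ over the neighbors of $w$. Given $w_i$, the pairs $(\sigma_j,q_j)$ are independent, so
$$\mathrm E_{x'}[Z^2\mid w_i]\le\frac1t+\Big\|\frac1t\sum_j\mathrm E[\sigma_ju_j(q_j)\mid w_i]\Big\|^2=\frac1t+\frac14\|\bar f(w_i)-\mathrm Ef\|^2.$$
By the eigenvalue bound, the last term has average at most $1/D$ over $w_i$. Thus $\mathrm E_{x'}|Z|\le t^{-1/2}+n^{-2}$, and (1) completes the proof. ∎

*Remarks and Extensions:* Theorem II.4 already applies to thresholds. Its use of Ramsey's theorem requires an enormous universe, whereas the bound of [1] for all counting queries needs only $|\mathcal U|=\omega(n^2)$.

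A separation for $\delta=2^{-n^{o(1)}}$ must use a family that varies with $n$, as $\mathcal Q_G$ does. A fixed family of finite dimension has a sanitizer using $\mathrm{poly}(\log(1/\delta))$ rows [9, Corollary 1.2], and running it with shared coins is stateless. For a fixed family of infinite dimension and $\delta=o(1/n)$, Theorem II.4 limits both models to $O(n^2)$ queries.

## III. Perfect Privacy for the Analyst

We now construct the mechanisms. Throughout this section $\mathcal U$ and $\mathcal Q$ are finite, and differential privacy is required against adaptive analysts.

### A. Model and Definitions

**Definition III.1** (consistent mechanisms)**.** Suppose that for every $x$ and every $T\subseteq\mathcal Q$ with $|T|\le t$ we have a distribution $\nu_{x,T}$ on $\mathbb R^T$, whose marginal on each $S\subseteq T$ is $\nu_{x,S}$. The associated *consistent mechanism* gives a repeated query its earlier answer. It answers a new query $q$, following a set $T$ of earlier ones, by sampling from $\nu_{x,T\cup\{q\}}$ conditioned on the earlier answers.

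These mechanisms have perfect analyst privacy in a strong, adaptive sense. As in [1, Definition III.4], an adversary $A$ and an honest party $H$ both ask adaptive queries, each seeing only its own answers. The adversary decides when $H$ asks, and never schedules more than $t$ queries in total. There are no IDs, so each party can represent any number of analysts.

**Proposition III.2.** *For a consistent mechanism, the view of $A$ has exactly the distribution it would have if all queries of $H$ were omitted.*

*Proof:* Fix the coins of both parties. We prove the statement starting from any history, by induction on the number of queries still allowed. If $A$ moves next, apply the induction hypothesis after its move.

If $H$ moves next with a query $q$, the hypothesis lets us omit all later queries of $H$. The next query $q'$ of $A$ does not depend on the answer to $q$. By consistency, the answers to $q$ and $q'$ have the same joint distribution in either order. So we may postpone $q$ past each query of $A$ in turn, and then omit it. ∎

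A mechanism is $(\alpha,\beta)$-*accurate* if, for every database and every adaptive analyst, all answers have error at most $\alpha$ with probability at least $1-\beta$.

### B. The Mechanism for Families of Finite Dimension

**Theorem III.3.** *There is a universal constant $c$ such that the following holds. Let $d,d_{\rm vc}\ge1$ be integer upper bounds on $d(\mathcal Q)$ and on the VC dimension of $\mathcal Q$. Let $\varepsilon,\alpha,\beta\in(0,1]$ and $\Delta=d\,d_{\rm vc}/\alpha^2$. If*
$$n\ge c\cdot\frac{\Delta^3+\Delta^2\log(t/\varepsilon)+\log(1/\beta)}{\varepsilon\alpha},$$
*then $\mathcal Q$ has a consistent mechanism for $t$ queries that is $(\varepsilon,0)$-differentially private and $(\alpha,\beta)$-accurate.*

Blum, Ligett, and Roth [3] select a small synthetic database with the exponential mechanism [20], and pay for the logarithm of the number of candidates. Here that number is not bounded in terms of $\Delta$ and $t$, so we change the way candidates are counted.

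A *cube* of width $s$ is a subset of $\Omega=\{0,1\}^X$ obtained by fixing $s$ coordinates. A *signed measure* assigns a real mass to each point of $\Omega$.

**Lemma III.4** (signed counting)**.** *Let $d,s\ge1$ be integers and $0<\eta\le1/2$. There is $K=\exp(O(d^3+d^2\log(s/\eta)))$ such that, for every finite $X$, one can assign a signed measure $m_{\mathcal C}$ to each class $\mathcal C\subseteq\{0,1\}^X$ of dimension at most $d$, so that every cube $A$ of width at most $s$ satisfies:*

1. *If $A\cap\mathcal C=\emptyset$, then $m_{\mathcal C}(A)=0$. Otherwise $1/2\le m_{\mathcal C}(A)\le K$.*
2. *If $\mathcal C\subseteq\mathcal C'$ are two such classes, then $m_{\mathcal C}(A)\le\frac{1+\eta}{1-\eta}\,m_{\mathcal C'}(A)$.*

For intuition, let $\mathcal C$ consist of the $|X|>s$ unit vectors. Give each of them mass $1$, and give the zero vector mass $s+1-|X|$. The total mass is only $s+1$, yet no cube of width at most $s$ has negative mass. In general we need a hierarchy of points playing the role of the zero vector.

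*Proof:* Set
$$s_\ell=2^{d-\ell}(s+1),\qquad\kappa=s_0,\qquad N=(\kappa+1)^d,\qquad\Lambda=4\kappa N/\eta,\qquad K=\Lambda^{d+1}.$$
None of these depends on $\mathcal C$, and $K$ is as claimed. For $0\le\ell\le d$, let $P_\ell=P_\ell(\mathcal C)$ be the set of all $p\in\Omega$ such that
$$\dim(\mathcal C\cap B)\ge\ell\quad\text{for every cube }B\ni p\text{ of width at most }s_\ell.$$
Then $\mathcal C\subseteq P_0$, and each $P_\ell(\mathcal C)$ is monotone in $\mathcal C$.

For $-1\le\ell\le d$, call a cube $A$ *$\ell$-clean* if its width is less than $s_\ell$, $\dim(\mathcal C\cap A)\le\ell$, and $A$ misses $P_j$ for every $j>\ell$. Every cube of width at most $s$ is $d$-clean.

**Claim III.5.** *Let $A$ be $\ell$-clean, with $\ell\ge0$.*

*(a) If $A$ misses $P_\ell$, it is a disjoint union of at most $\kappa+1$ cubes that are $(\ell-1)$-clean.*

*(b) Otherwise $A\cap P_\ell$ is a single point $p$. For every cube $B\ni p$ of width at most $s_\ell$, the set $A\setminus B$ is a disjoint union of at most $\kappa$ cubes that are $(\ell-1)$-clean.*

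*Proof:* Each free coordinate $v$ splits $A$ into two halves. Since $\dim(\mathcal C\cap A)\le\ell$, we can choose a half $A_v$ with $\dim(\mathcal C\cap A_v)<\ell$. Its width is at most $s_\ell$, so it misses $P_\ell$. Exactly one point $p\in A$ lies in no $A_v$. Hence $A\cap P_\ell\subseteq\{p\}$.

Let $B\ni p$ have width at most $s_\ell$. Partition $A\setminus B$ according to the first coordinate fixed by $B$ on which a point differs from $p$. This gives at most $\kappa$ cubes. Each has width less than $2s_\ell=s_{\ell-1}$ and lies in some $A_v$, so it is $(\ell-1)$-clean. If $p\in P_\ell$, this proves (b).

If $p\notin P_\ell$, we can choose such a $B$ with $\dim(\mathcal C\cap B)<\ell$. Then $A\cap B$ is also $(\ell-1)$-clean, which proves (a). ∎

We now define $m=m_{\mathcal C}$. Call $p$ an *anchor of level $\ell$* if $p\in P_\ell$ and some $\ell$-clean cube contains $p$. Fix one such cube $B_p$. The level is unique, being the largest $\ell$ with $p\in P_\ell$. By cleanness and Claim III.5(b), every other anchor in $B_p$ has lower level. We can therefore assign masses to the anchors, in increasing order of level, so that
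$$m(B_p)=\Lambda^\ell\quad\text{for every anchor }p\text{ of level }\ell.$$
All other points receive mass zero.

**Claim III.6.** *A $(-1)$-clean cube has mass zero. For $\ell\ge0$, every $\ell$-clean cube $A$ satisfies*
$$\big|\,m(A)-\Lambda^\ell|A\cap P_\ell|\,\big|\le4\kappa\Lambda^{\ell-1},\qquad\text{and hence}\qquad|m(A)|\le2\Lambda^\ell.$$

*Proof:* A $(-1)$-clean cube contains no anchor. We proceed by induction on $\ell$. In case (a) of Claim III.5, $|m(A)|\le(\kappa+1)\cdot2\Lambda^{\ell-1}\le4\kappa\Lambda^{\ell-1}$. In case (b), the point $p$ is an anchor of level $\ell$, and
$$m(A)-\Lambda^\ell=m(A\setminus B_p)-m(B_p\setminus A).$$
Part (b) applies to both differences, so each has mass at most $2\kappa\Lambda^{\ell-1}$ in absolute value. The last assertion follows from $|A\cap P_\ell|\le1$ and $\Lambda\ge4\kappa$. ∎

Now let $A$ have width at most $s$ and miss $P_j$ for all $j>\ell$, where $\ell\ge0$. Repeated use of Claim III.5(a) partitions $A$ into at most $N$ cubes that are $\ell$-clean. Summing Claim III.6 over them gives
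$$|A\cap P_\ell|\le N,\qquad\big|\,m(A)-\Lambda^\ell|A\cap P_\ell|\,\big|\le\eta\Lambda^\ell.\tag{3}$$

If $A$ misses $\mathcal C$, it misses every $P_\ell$ by definition, so $m(A)=0$. Otherwise $A$ meets $P_0$. Applying (3) with the largest $\ell$ for which $A$ meets $P_\ell$ gives $1/2\le m(A)\le(N+1)\Lambda^d\le K$. This proves part 1.

For part 2, we may assume that $A$ meets $\mathcal C'$. Take the largest $\ell$ for which $a=|A\cap P_\ell(\mathcal C')|$ is positive. Since the sets $P_j$ are monotone, (3) applies to both classes with this $\ell$. It gives $m_{\mathcal C}(A)\le(a+\eta)\Lambda^\ell$ and $m_{\mathcal C'}(A)\ge(a-\eta)\Lambda^\ell$, and $a\ge1$. ∎

*Proof of Theorem III.3:* By uniform convergence [21], there is $k=O(d_{\rm vc}/\alpha^2)$ such that every database $x$ has some $z\in\mathcal U^k$ with $\max_q|q(z)-q(x)|\le\alpha/2$.

Let $X=\mathcal Q\times[k]$, and encode $z\in\mathcal U^k$ by the function $f_z(q,i)=q(z_i)$. These functions form a class of dimension at most $kd$, because an online learner can learn each $z_i$ separately. Apply Lemma III.4 with dimension $kd$, width $s=kt$, and $\eta=\varepsilon/10$. Then $\frac{1+\eta}{1-\eta}\le e^{\varepsilon/4}$ and $\log K=O(\Delta^3+\Delta^2\log(t/\varepsilon))$.

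For integers $r\ge0$, define
$$\mathcal C_r(x)=\Big\{f_z:\max_q|q(z)-q(x)|\le r/n\Big\},\qquad W_x=\sum_{r\ge0}e^{-\varepsilon r/4}\,m_{\mathcal C_r(x)}.$$
For $|T|\le t$, part 1 of the lemma shows that the marginal of $W_x/W_x(\Omega)$ on the coordinates $T\times[k]$ is a probability distribution. Let $\nu_{x,T}$ be the resulting distribution of $\big(\frac1k\sum_if(q,i)\big)_{q\in T}$. These distributions come from one signed measure, so they define a consistent mechanism.

Fix the analyst's coins. By the chain rule, a transcript compatible with the analyst, with query set $T$ and answers $y$, has probability $\nu_{x,T}(y)$.

*Privacy of the data:* For adjacent $x,x'$ we have $\mathcal C_r(x)\subseteq\mathcal C_{r+1}(x')$. The lemma therefore gives $W_x(A)\le e^{\varepsilon/2}W_{x'}(A)$ for every cube of width at most $s$. By symmetry, $W_{x'}(\Omega)\le e^{\varepsilon/2}W_x(\Omega)$. Each answer vector on $T$ corresponds to a disjoint union of such cubes, so $\nu_{x,T}(y)\le e^\varepsilon\nu_{x',T}(y)$.

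*Accuracy:* The transcript distribution is a mixture over those $r$ with $\mathcal C_r(x)\ne\emptyset$. Component $r$ is generated by the consistent mechanism of the normalized measure $m_{\mathcal C_r(x)}$, and its weight is proportional to $e^{-\varepsilon r/4}m_{\mathcal C_r(x)}(\Omega)$.

By part 1, every possible transcript of component $r$ agrees with some $f_z\in\mathcal C_r(x)$, so its errors are at most $r/n$. The class with $r=\lceil\alpha n/2\rceil$ is nonempty. The components with $r>\alpha n$ therefore have total weight at most
$$\frac{K\sum_{r>\alpha n}e^{-\varepsilon r/4}}{\frac12e^{-\varepsilon\lceil\alpha n/2\rceil/4}}\le\frac{13K}{\varepsilon}e^{-\varepsilon\alpha n/8}\le\beta.\qquad∎$$

### C. The Mechanism for Neighborhood Queries

**Theorem III.7.** *Let $n\ge2$, $0<\varepsilon\le1$, $0<\delta\le1/2$, and $R=\lceil4\log_2(t+1)\rceil$. Let $G$ be an $(n,2R+1)$-graph. Then $\mathcal Q_G$ has a consistent, $(\varepsilon,\delta)$-differentially private mechanism for $t$ queries on $n$ rows with the following accuracy. For every fixed query sequence, each error is Gaussian, with mean at most $1/n$ in absolute value and standard deviation at most*
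$$\frac{48\lceil\log_2n\rceil\sqrt{\ln(1/\delta)}}{\varepsilon\sqrt n}.$$

For example, take $\varepsilon=1$, $\delta=n^{-\log n}$, and $t=\lfloor2^{n^{0.9}}\rfloor$. On a fixed query sequence, all $t$ errors are $o(1)$ with high probability. By Theorem II.7, a stateless mechanism cannot keep a constant advantage beyond $O(n^2)$ queries.

We add Gaussian noise whose covariance is only required to be positive definite on small sets of queries.

**Lemma III.8.** *For $|\rho|\le1/4$, the matrix $\Gamma_\rho(u,v)=\rho^{\operatorname{dist}(u,v)}+\mathbf 1[u=v]$ is positive semidefinite on every set $S$ of at most $t+1$ vertices of $G$.*

*Proof:* Let $G'$ consist of $S$ and the shortest paths between its pairs at distance at most $R$. It has at most $(t+1)^2R\le2^R$ vertices. Let $A_j(u,v)$ count the nonbacktracking walks of length $j$ from $u$ to $v$ in $G'$.

Since the girth exceeds $2R$, two vertices are joined by at most one nonbacktracking walk of length at most $R$. A longer such walk is determined by its endpoints and every $R$th vertex. Thus $A_j(u,v)\le2^j$, and $F(z)=\sum_{j\ge0}z^jA_j$ converges for $|z|<1/2$.

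Let $D'$ be the diagonal degree matrix of $G'$. Extending a walk by one step gives $A_1^2=A_2+D'$, and $A_jA_1=A_{j+1}+A_{j-1}(D'-I)$ for $j\ge2$. These imply the classical identity (see [22])
$$F(z)\big(I-zA_1+z^2(D'-I)\big)=(1-z^2)I.$$
So $F(z)$ is symmetric, continuous, and invertible on $(-1/2,1/2)$. As $F(0)=I$, it is positive definite throughout this interval.

For $u,v\in S$, the terms of $F(\rho)(u,v)$ with $j\le R$ sum to $\rho^{\operatorname{dist}(u,v)}$ if the distance is at most $R$, and to zero otherwise. The remaining terms contribute at most $2^{-R}$ in absolute value. Hence, on $S$, the matrices $F(\rho)$ and $(\rho^{\operatorname{dist}(u,v)})$ differ by at most $2^{1-R}$ in each entry. They differ by at most $(t+1)2^{1-R}\le1$ in operator norm, and the added identity matrix absorbs this difference. ∎

*Proof of Theorem III.7:* Let $L=\lceil\log_2n\rceil$. Bernstein's inequality says that a real polynomial $P$ of degree at most $L$ satisfies $|P'(0)|\le4L\max_{|\rho|\le1/4}|P(\rho)|$. By duality, there are finitely many $\rho_j\in[-1/4,1/4]$ and reals $c_j$ with $\sum_j|c_j|\le4L$, such that $\sum_jc_jP(\rho_j)=P'(0)$ for all these polynomials. In particular $\sum_jc_j=0$. Put
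$$\Phi=\sum_jc_j\Gamma_{\rho_j},\qquad\Psi=\sum_j|c_j|\Gamma_{\rho_j}.$$
At distances up to $L$, the matrix $\Phi$ agrees with the adjacency matrix of $G$. Its other entries have absolute value at most $L4^{-L}\le1/n$.

Let $\tau=16\sqrt{L\ln(1/\delta)}/(\varepsilon n)$. For queries $q=(v_i)$ and $q'=(v_i')$, define
$$\mu_x(q)=\frac1n\sum_{\text{rows }(i,w)\text{ of }x}\Phi(w,v_i),\qquad\Sigma(q,q')=\tau^2\Big(\mathbf 1[q=q']+\sum_{i=1}^n\Psi(v_i,v_i')\Big).$$
Given $|T|\le t$ and $a\in\mathbb R^T$, let $a^{(i)}(v)$ be the sum of $a_q$ over those $q\in T$ with $v_i=v$. Then
$$a^\top\Sigma_Ta=\tau^2\Big(\|a\|^2+\sum_i a^{(i)\top}\Psi a^{(i)}\Big).$$
Each $a^{(i)}$ is supported on at most $t$ vertices. By Lemma III.8 every summand is nonnegative, so $\Sigma_T$ is positive definite. Let $\nu_{x,T}$ be Gaussian with mean $\mu_x|_T$ and covariance $\Sigma_T$. These distributions are consistent.

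*Accuracy:* We have $|\mu_x(q)-q(x)|\le1/n$ and $\Sigma(q,q)\le\tau^2(1+8Ln)\le9Ln\tau^2$, as required.

*Privacy of the data:* Apply Lemma III.8 to the support of $a^{(i)}$ together with a vertex $w$. Two uses of Cauchy–Schwarz give
$$|\langle a^{(i)},\Phi(w,\cdot)\rangle|\le\sum_j|c_j|\sqrt{2\,a^{(i)\top}\Gamma_{\rho_j}a^{(i)}}\le\sqrt{8L\,a^{(i)\top}\Psi a^{(i)}}\le\frac{\sqrt{8L}}\tau\sqrt{a^\top\Sigma_Ta}.$$
For adjacent $x,x'$, the vector $h=(\mu_x-\mu_{x'})|_T$ involves only two rows. Hence $|\langle a,h\rangle|\le\theta\sqrt{a^\top\Sigma_Ta}$, where
$$\theta=\frac{2\sqrt{8L}}{n\tau}=\frac\varepsilon{\sqrt{8\ln(1/\delta)}}.$$
Taking $a=\Sigma_T^{-1}h$ yields $h^\top\Sigma_T^{-1}h\le\theta^2$.

Fix the coins of an adaptive analyst and ignore repeated queries. Given the history, the $j$th answer is Gaussian with the same variance under $x$ and $x'$. Let $\theta_j$ be the difference of the two means divided by the standard deviation. On each transcript, the $\theta_j$ are the coordinates of $B^{-1}h$, where $BB^\top=\Sigma_T$ is the Cholesky factorization in the order of asking. Thus $\sum_j\theta_j^2\le\theta^2$ always.

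Under $x$, the privacy loss is $\sum_j\theta_j\xi_j+\frac12\sum_j\theta_j^2$, where each $\xi_j$ is standard normal given the past. The second term is at most $\varepsilon/2$. For every $\lambda$, the variable $\exp(\lambda\sum_j\theta_j\xi_j-\frac{\lambda^2}2\sum_j\theta_j^2)$ has mean $1$. Markov's inequality with $\lambda=\varepsilon/(2\theta^2)$ gives
$$\Pr\Big[\sum_j\theta_j\xi_j>\varepsilon/2\Big]\le e^{-\varepsilon^2/(8\theta^2)}=\delta.$$
So the privacy loss exceeds $\varepsilon$ with probability at most $\delta$, which implies $(\varepsilon,\delta)$-differential privacy. ∎

## IV. Open Problems

*Adaptive Accuracy:* Theorem III.7 guarantees accuracy only for queries fixed in advance. Is there an exponential separation at $\delta=1/\mathrm{poly}(n)$ in which the stateful mechanism is also accurate against adaptive analysts?

*Entanglement:* Entangled servers automatically have perfect analyst privacy, but they do not overcome the quadratic barrier on $\mathcal Q_G$. Is there a family on which they answer exponentially more queries than servers with shared coins?

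*Better Parameters:* We have not optimized the dependence of Theorem III.3 on $d$ and $\alpha$. What is the right dependence, and for which families can the conditional distributions be sampled efficiently?

## References

[1] C. Dwork, M. Naor, and S. Vadhan, "The privacy of the analyst and the power of the state," in *FOCS*, 2012, pp. 400–409.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[3] A. Blum, K. Ligett, and A. Roth, "A learning theory approach to non-interactive database privacy," in *STOC*, 2008.

[4] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *FOCS*, 2010.

[5] J. Hsu, A. Roth, and J. Ullman, "Differential privacy for the analyst via private equilibrium computation," in *STOC*, 2013.

[6] E. Cohen, T. Dick, H. Kaplan, R. Kohen, A. Kulesza, K. Nissim, and U. Stemmer, "Continual differential privacy versus retroactivity," arXiv:2611.39725, 2026.

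[7] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," in *STOC*, 2019.

[8] M. Bun, R. Livni, and S. Moran, "An equivalence between private classification and online prediction," in *FOCS*, 2020.

[9] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi, "Sample-efficient proper PAC learning with approximate differential privacy," in *STOC*, 2021, arXiv:2012.03893.

[10] X. Lyu, "Private learning of Littlestone classes, revisited," arXiv:2510.00076, 2025.

[11] S. Moran and C. Yan, "Nearly linear private learning of Littlestone classes," arXiv:2610.23160, 2026.

[12] V. Feldman and D. Xiao, "Sample complexity bounds on differentially private learning via communication complexity," *SIAM Journal on Computing*, vol. 44, 2015.

[13] S. Popescu and D. Rohrlich, "Quantum nonlocality as an axiom," *Foundations of Physics*, vol. 24, 1994.

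[14] S. Abramsky and A. Brandenburger, "The sheaf-theoretic structure of non-locality and contextuality," *New Journal of Physics*, vol. 13, 2011.

[15] M. Charikar, K. Makarychev, and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," in *STOC*, 2009.

[16] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," *Inventiones Mathematicae*, vol. 50, 1979.

[17] R. Hall, A. Rinaldo, and L. Wasserman, "Differential privacy for functions and functional data," *Journal of Machine Learning Research*, vol. 14, 2013.

[18] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[19] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[20] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

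[21] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *Journal of Computer and System Sciences*, vol. 62, 2001.

[22] H. M. Stark and A. A. Terras, "Zeta functions of finite graphs and coverings," *Advances in Mathematics*, vol. 121, 1996.
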